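# SHARP STRONG APPROXIMATION OF THE PLANAR EMPIRICAL PROCESS FOR ROUGH AND UNBOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

Consider an i.i.d. sample from a law $\mu$ with density $f$ on the unit square, and let $F_n$ be its empirical measure. Let $\mathcal Q$ consist of the Jordan domains in the square whose boundary has a parametrization with velocity of total variation at most $V$. For suitable $V$ this class contains the convex bodies and Révész's domains with piecewise twice differentiable boundary. Assuming only that $f$ is in weak $L^p$, $p>2$, we construct a Kiefer process $K$ with

$$\sup_{A\in\mathcal Q}|n(F_n(A)-\mu(A))-K(A;n)|=\begin{cases}O(n^{3/8}),&p>6,\\ O(n^{3/8}\log n),&p=6,\\ O(n^{p/(3p-2)}),&2<p<6,\end{cases}\qquad\text{a.s.}$$

The first order is optimal for every such density, and the third for some such density, even if arbitrary Brownian bridges replace $n^{-1/2}K(\cdot\,;n)$. At $p=6$ an unbounded factor is necessary for some density; its exact order is left open.

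*AMS subject classifications.* Primary 60F15, 60F17; secondary 49Q22, 52A10.

*Key words and phrases.* Empirical measure, Kiefer process, invariance principle, convex sets, optimal transport.

## 1. Introduction

The approximation of the empirical process $\alpha_n=n^{1/2}(F_n-\mu)$ over smooth planar domains was taken up in 1976 by Révész [15]. His class $Q(L,M)$ consists of the Jordan domains in $I^2=[0,1]^2$ bounded by a curve $(x(t),y(t))$, $0\le t\le1$, with $|x'|,|y'|,|x''|,|y''|\le L$ except at $M$ interior values of $t$.

**THEOREM A** ([15]). *If $\mu$ is uniform on $I^2$, there are Brownian measures $B_n$ and a Kiefer measure $K$ with*

$$\sup_{Q(L,M)}|\alpha_n-B_n|=O(n^{-1/19}),\qquad \sup_{Q(L,M)}|n^{1/2}\alpha_n-K(\cdot\,;n)|=O(n^{12/25})\quad\text{a.s.}$$

Massart [14] brought the dyadic scheme of Komlós, Major and Tusnády [13] to this problem. His general theorem contains the following case.

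**THEOREM B** ([14]). *For uniform $\mu$, the first rate in Theorem A can be replaced by $n^{-1/8}$ times a power of $\log n$.*

The Kiefer approximation in [14] loses a further power of $n$. Koltchinskii [12] expressed the error of the dyadic scheme through the accuracy of Haar expansions. Rio [16] and Cattaneo and Yu [7] obtained explicit rates for laws that can be transformed into the uniform law in a regular way. Without such regularity one has the general result of Berthet and Mason.

**THEOREM C** ([4]). *Let $\mu$ be arbitrary. If a pointwise measurable class of sets has bracketing entropy $O(\varepsilon^{-a})$ in $L^2(\mu)$, $1<a<2$, then it admits a Kiefer approximation with error $O(n^{1/2}(\log n)^{-b})$ a.s., for some $b>0$.*

Our aim is to find the true rate in Theorem A while replacing uniformity by an integrability condition on the density. The density may be discontinuous, may vanish on an arbitrary set, and may be unbounded. In weak $L^p$ with $p>6$, the two rates become exactly $n^{-1/8}$ and $n^{3/8}$. For $2<p<6$ a different optimal exponent appears. Only the plane is treated.

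The main new ingredient is a partition theorem. An arbitrary planar set is cut into cells by means of a convex potential of optimal transport, in such a way that every admissible boundary meets few cells.

Several ideas are borrowed. Partitions with few crossings are familiar in computational geometry [8]. Our cells are modelled on Macbeath regions [10], whose nets and polar volumes are used in [1] and [2], and they are nested as in Christ [9]. The coupling of two-by-two tables is that of [13] and Tusnády [18]. Averaging over a family of sets to bound all couplings from below goes back to Beck [3]. Lower bounds from positivity, and from counting point configurations, appear for other index classes in Huang, Lin, Wang and Pang [11].

## 2. Notations and results

**N1.** $X_1,X_2,\dots$ are i.i.d. with law $\mu=f\,d\lambda$ on $I^2$, where $\lambda$ is Lebesgue measure. Put

$$S_n(A)=n^{1/2}\alpha_n(A)=\sum_{i\le n}(1_A(X_i)-\mu(A)).$$

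The probability space is complete and carries a uniform variable independent of the sample. Sets are identified with their indicators, and $\|\cdot\|_{12}$ is the norm of $L^{12}(\mathbf P)$.

**N2.** Fix $V\ge8\pi$. Let $\mathcal Q=\mathcal Q(V)$ be the class of closed Jordan domains bounded by a simple absolutely continuous curve $z:\mathbb R/\mathbb Z\to I^2$ whose derivative has total variation at most $V$. Since $\int z'=0$, we have $|z'|\le V$.

The class $\mathcal Q$ contains every convex body in $I^2$, as one sees by using constant speed. It contains $Q(L,M)$ if $V\ge5L(M+1)$. We write $\mathcal Q_0$ for the class of convex members of $Q(1,0)$.

**N3.** A Brownian measure (B.M.) is a centered Gaussian process $B(A)$ with covariance $\mu(A\cap A')-\mu(A)\mu(A')$. A Kiefer measure (K.M.) $K(A;n)$ is the sequence of partial sums of independent B.M.'s. We use versions that are jointly measurable in the boundary curve and the sample point. The admissible curves form a Borel set for the uniform norm, so the suprema below are measurable.

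**N4.** The density belongs to weak $L^p$ if, for some $\Lambda<\infty$,

$$\lambda\{f>t\}\le(\Lambda/t)^p\qquad(t>0).\tag{$H_p$}$$

This holds whenever $f\in L^p$. Put

$$b_p(n)=\begin{cases}n^{3/8},&p>6,\\ n^{3/8}\log(2n),&p=6,\\ n^{p/(3p-2)},&2<p<6.\end{cases}$$

**N5.** A set $A$ *splits* a set $P$ if $P$ meets both $A$ and its complement.

We begin with the geometric result.

**THEOREM 1.** *Let $E\subset I^2$ be a Borel set of area $h>0$. There are nested finite Borel partitions $\mathcal P_0=\{I^2\},\mathcal P_1,\dots$ of $I^2$ with the following properties, where $C$ depends only on $V$.*

(i) *Each $P\in\mathcal P_j$ has diameter at most $C2^{-j}$ and is a union of at most $C$ cells of $\mathcal P_{j+1}$.*

(ii) *$\lambda(P\cap E)\le Ch^{1/2}4^{-j}$ for $P\in\mathcal P_j$.*

(iii) *There are at most $\exp(C2^j)$ subfamilies of $\mathcal P_j$, called chains, each with at most $C2^j$ cells, such that the cells split by any given $A\in\mathcal Q$ all belong to one chain.*

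The gain is the factor $h^{1/2}$ in (ii). Ordinary squares do not give it: a line running along a strip of width $h$ meets about $h^{-1/4}2^j$ squares of area $h^{1/2}4^{-j}$.

Our main theorem is the following.

**THEOREM 2.** *Assume $(H_p)$ with $p>2$. There is a K.M. $K$ such that*

$$\Delta_n=\max_{k\le n}\sup_{A\in\mathcal Q}|S_k(A)-K(A;k)|$$

*satisfies, with $C=C(V,p,\Lambda)$,*

$$\|(\Delta_n-Cb_p(n))_+\|_{12}\le Cn^{1/3}\qquad(n\ge1),\tag{1}$$

$$\limsup_{n\to\infty}\Delta_n/b_p(n)\le C\quad\text{a.s.}\tag{2}$$

*In particular, the B.M.'s $B_n=n^{-1/2}K(\cdot\,;n)$ satisfy $\sup_{\mathcal Q}|\alpha_n-B_n|=O(n^{-1/2}b_p(n))$ a.s.*

The lower bounds hold already on $\mathcal Q_0$. They therefore apply to the convex bodies and to every $Q(L,M)$ with $L\ge1$.

**THEOREM 3.** *For B.M.'s $B_n$ defined on the same space as the sample, put $\Delta_n^*=\sup_{\mathcal Q_0}|S_n-n^{1/2}B_n|$.*

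(i) *For every density $f$ there is $c>0$ such that $\liminf n^{-3/8}\Delta_n^*\ge c$ a.s., for every choice of the $B_n$.*

(ii) *For $2\le p<6$ there is a density satisfying $(H_p)$ such that $\liminf n^{-p/(3p-2)}\Delta_n^*>0$ a.s., for every choice of the $B_n$.*

(iii) *There is a density satisfying $(H_6)$ such that $n^{-3/8}\Delta_n^*\to\infty$ a.s., for every choice of the $B_n$.*

Thus $(H_p)$ guarantees an error $o(n^{1/2})$ exactly when $p>2$, and an error $O(n^{3/8})$ exactly when $p>6$. We do not determine the order of the extra factor at $p=6$, nor whether it is needed for $f\in L^6$.

## 3. Proof of Theorem 1

Constants in this section depend at most on $V$. Two classical facts are needed.

**LEMMA A** (Brenier [5]). *There is a convex function $\varphi$ whose gradient maps the uniform law on $E$ to the uniform law on the unit disc.*

Replace $\varphi$ by the supremum of its affine minorants with slope of norm at most 1. This leaves the gradient unchanged almost everywhere on $E$. Hence we may assume that $\varphi$ is finite and 1-Lipschitz on $\mathbb R^2$.

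**LEMMA B** (Blaschke–Santaló). *A symmetric planar convex body $M$ and its polar $M^\circ$ satisfy $\lambda(M)\lambda(M^\circ)\le\pi^2$.*

**N6.** For $x,v\in\mathbb R^2$ and $j\ge0$ let

$$\delta_x(v)=\varphi(x+v)+\varphi(x-v)-2\varphi(x),\qquad M_j(x)=\{v:|v|\le2^{-j},\ \delta_x(v)\le4^{-j}\}.$$

The function $\delta_x$ is even and convex, and $0\le\delta_x(v)\le2|v|$. So $M_j(x)$ is the unit ball of a norm $|\cdot|_{x,j}$. Since $\delta_x(v/a)\le\delta_x(v)/a$ for $a\ge1$,

$$2^j|v|\le|v|_{x,j},\qquad |v|_{x,0}\le2|v|,\qquad |v|_{x,j+1}\le4|v|_{x,j},\tag{3}$$

$$|v|_{x,j}\le1+2^j|v|+4^j\delta_x(v).\tag{4}$$

**LEMMA 1.** (i) *If $|y-x|_{x,j}\le1/8$, then $\frac14|v|_{x,j}\le|v|_{y,j}\le4|v|_{x,j}$ for all $v$.*

(ii) *$\lambda\big(E\cap(x+\frac12M_j(x))\big)\le(\pi h)^{1/2}4^{-j}$.*

**PROOF.** Write $M=M_j(x)$ and $t=4^{-j}$. Subtract from $\varphi$ a supporting affine function at $x$ and call the result $g$. Then $g\ge0$, $g(x)=0$, and $g\le t$ on $x+M$.

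Let $y\in x+\frac12M$ and $v\in\frac12M$. Then $\delta_y(v)\le2t$, so $\delta_y(v/2)\le t$. Therefore $\frac14M\subset M_j(y)$, which is the upper bound in (i). If $|y-x|_{x,j}\le1/8$, this bound gives $|x-y|_{y,j}\le1/2$. Exchanging $x$ and $y$ then gives the lower bound.

If $g$ is differentiable at $y\in x+\frac12M$, then for $v\in\frac12M$

$$\pm\nabla g(y)\cdot v\le g(y\pm v)-g(y)\le t.$$

Thus $\nabla\varphi$ maps almost all of $x+\frac12M$ into a translate of $2tM^\circ$. By Lemma A, the area in (ii) is at most $4t^2h\lambda(M^\circ)/\pi$. It is also at most $\lambda(M)/4$. Multiply the two bounds and apply Lemma B. ∎

**LEMMA 2.** *For every curve $z$ as in N2,*

$$\int_0^1|z'(s)|_{z(s),j}\,ds\le(1+2V)2^j.$$

**PROOF.** Put $\rho=2^{-j}$. As $\varphi$ is 1-Lipschitz,

$$\delta_{z(s)}(\rho z'(s))\le\varphi(z(s+\rho))+\varphi(z(s-\rho))-2\varphi(z(s))+\sum_\pm|z(s\pm\rho)-z(s)\mp\rho z'(s)|.$$

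Integrate over a period. The first three terms cancel. Since $\int_0^1|z'(s+t)-z'(s)|\,ds\le V|t|$, each of the last two contributes at most $V\rho^2/2$. Now apply (4) with $v=\rho z'(s)$. ∎

The norms of N6 need not grow geometrically in $j$, so we modify them.

**N7.** Put $\|v\|_{x,j}=\sum_{i=0}^j(3/2)^{j-i}|v|_{x,i}$. Let $d_j(x,y)$ be the infimum of $\int\|\gamma'(s)\|_{\gamma(s),j}\,ds$ over Lipschitz paths in $\mathbb R^2$ from $x$ to $y$. Fix $\eta=1/200$.

**LEMMA 3.** (i) *$\frac32d_j\le d_{j+1}\le6d_j$, $\ d_j(x,y)\ge2^j|x-y|$, and $d_0(x,y)\le2|x-y|$.*

(ii) *The boundary of each $A\in\mathcal Q$ has $d_j$-length at most $C2^j$.*

(iii) *The closed $d_j$-ball of radius $6\eta$ about $x$ lies in $x+\frac18M_j(x)$. A subset of this ball whose points have mutual $d_j$-distances at least $\eta/6$ has at most $C$ elements.*

**PROOF.** Part (i) follows from (3). Part (ii) follows from Lemma 2 by summing a geometric series.

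On the convex set $U=\{y:\|y-x\|_{x,j}\le1/8\}$, Lemma 1(i) shows that $\|\cdot\|_{y,j}$ and $\|\cdot\|_{x,j}$ differ by a factor of at most 4. A path from $x$ that leaves $U$ therefore has length at least $1/32>6\eta$. This proves the inclusion. Also $d_j(y,y')\le4\|y-y'\|_{x,j}$ on $U$. The points in question are thus $\eta/24$-separated in one fixed planar norm, and comparison of areas bounds their number. ∎

**PROOF OF THEOREM 1.** Let $\Xi_j$ be a maximal $\eta$-separated subset of $(I^2,d_j)$. Give each point of $\Xi_{j+1}$ a parent in $\Xi_j$ within $d_j$-distance $\eta$. By Lemma 3, $\Xi_0$ has at most $C$ points, and each point has at most $C$ children.

By Lemma 3(i), each infinite branch $(x_j)$ converges to a point $y$ with

$$d_j(x_j,y)\le\eta\sum_{i\ge0}(2/3)^i=3\eta.$$

Conversely, fix $y\in I^2$. Nodes $x\in\Xi_j$ with $d_j(x,y)\le3\eta$ exist at every level. The parent of such a node is again such a node, because $\eta+\frac23\cdot3\eta=3\eta$. By König's lemma, $y$ is the limit of a branch.

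For a node $x$, let $F_x$ be the compact set of limits of branches through $x$. The sets of level 0 cover $I^2$, and $F_x$ is the union of the sets belonging to its children. Assign each $y\in I^2$ to the first node of level 0 whose set contains it, then to the first such child of that node, and so on. This gives nested Borel partitions with cells $P_x\subset F_x$. Put $\mathcal P_{j+1}=\{P_x:x\in\Xi_j\}$, omitting empty cells.

Each $P_x$ lies within $d_j$-distance $3\eta$ of $x$. Hence (i) and (ii) follow from Lemmas 3 and 1(ii).

For (iii), cut $\partial A$ into $m=\lceil C2^j\rceil$ consecutive arcs of $d_j$-length at most $\eta$. Choose $x_1,\dots,x_m\in\Xi_j$ within $\eta$ of their initial points. Then $d_j(x_i,x_{i+1})\le3\eta$, so by Lemma 3(iii) there are at most $C^{j+1}C^m$ possible sequences.

Suppose that $A$ splits $P_x$. The open $d_j$-ball of radius $4\eta$ about $x$ is path connected and contains $P_x$, so it meets $\partial A$. Hence $x$ is within $6\eta$ of some $x_i$. At most $Cm$ nodes have this property, and we take their cells as the chain of the sequence. ∎

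## 4. Proof of Theorem 2

Constants may now depend also on $p$ and $\Lambda$. We recall three results.

**LEMMA C** (Bronshtein [6]). *A uniformly bounded, uniformly Lipschitz family of convex functions on $[0,1]$ has $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ in the uniform norm.*

**LEMMA D** ([19], Theorems 2.14.2 and 2.14.5). *If a class of sets has bracketing entropy $O(\varepsilon^{-a})$ in $L^2(\mu)$ with $a<2$, then $\|\sup_A|S_n(A)|\|_{12}\le Cn^{1/2}$, where $C$ depends only on the entropy bound.*

**LEMMA E** (a special case of Sakhanenko [17]). *Let $\xi$ be a finite sum of independent centered variables bounded by 2, and let $\sigma^2=\operatorname{Var}\xi$. Then $\xi$ can be coupled with a standard normal $Z$ so that $\mathbf E\exp(c|\xi-\sigma Z|)\le2+\sigma^2$, where $c>0$ is absolute.*

We also use the fact that a hypergeometric variable is distributed as a sum of independent Bernoulli variables [20].

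**LEMMA 4.** *For $0<\varepsilon\le1$ there is $\mathcal N_\varepsilon\subset\mathcal Q$, with at most $\exp(C\varepsilon^{-1/2})$ elements, and a map $A\mapsto A_\varepsilon\in\mathcal N_\varepsilon$ such that $A\triangle A_\varepsilon$ lies in the closed $\varepsilon$-neighbourhood of $\partial A_\varepsilon$. This neighbourhood has area at most $C\varepsilon$. Moreover,*

$$\Big\|\sup_{\mathcal Q}|S_n|\Big\|_{12}\le Cn^{1/2}.\tag{5}$$

**PROOF.** Each coordinate of $z$ is a difference of two convex functions as in Lemma C. This gives an $\varepsilon$-net of the stated size among the admissible curves. If $\sup|z-\tilde z|\le\varepsilon$, the two curves have the same winding number about every point at distance more than $\varepsilon$ from $\tilde z$. The area bound holds because $\tilde z$ has length at most $V$.

By $(H_p)$, $\mu(U)\le C\lambda(U)^{1-1/p}$ for every Borel set $U$. So Lemma D applies with $a=p/(p-1)<2$. ∎

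**N8.** For $a=1,2$ let $[\xi]_a=\inf\{t>0:\mathbf E\exp(|\xi/t|^a)\le2\}$. Recall that $[\xi\xi']_1\le[\xi]_2[\xi']_2$. By Bernstein's inequality, $[N^{1/2}-(\mathbf EN)^{1/2}]_2\le C$ for every Poisson variable $N$.

**LEMMA 5.** *Let $N_1,N_2$ be independent Poisson variables with means $\theta k$ and $(1-\theta)k$, where $k>0$ and $0<\theta<1$. Given these, let $Y_1,Y_2$ be independent sums of $N_1$ and $N_2$ independent symmetric signs. Put $N=N_1+N_2$, $Y=Y_1+Y_2$ and $\sigma^2=k\theta(1-\theta)$.*

(i) *From these variables and an independent uniform variable one can define a standard normal $Z$, independent of $(N_1,N_2,Y)$, with*

$$[Y_1-\theta Y-\sigma Z]_1\le C\log(2+k).$$

(ii) *From $(N,Y)$ and an independent uniform variable one can define a standard normal $Z$, independent of $N$, with $[Y-k^{1/2}Z]_1\le C\log(2+k)$.*

**PROOF.** Fractions with zero denominator are read as 0. Given $(N_1,N_2,Y)$, the variable $(Y_1+N_1)/2$ is hypergeometric. The conditional mean and variance of $Y_1$ are $\hat\theta Y$ and $\hat\sigma^2$, where

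$$\hat\theta=\frac{N_1}N,\qquad \hat\sigma^2=\frac{N_1N_2}{N}\,w^2\le N,\qquad w=\Big(\frac{N^2-Y^2}{N(N-1)}\Big)^{1/2}.$$

Apply Lemma E conditionally. The resulting $Z$ is independent of $(N_1,N_2,Y)$, and $\mathbf E\exp(c|Y_1-\hat\theta Y-\hat\sigma Z|)\le2+k$. By Jensen's inequality,

$$[Y_1-\hat\theta Y-\hat\sigma Z]_1\le C\log(2+k).$$

By Hoeffding's inequality given $N$, both $N^{1/2}(\hat\theta-\theta)$ and $N^{-1/2}Y$ have bounded $[\cdot]_2$-norm. Hence $[(\hat\theta-\theta)Y]_1\le C$.

It remains to show that $[\hat\sigma-\sigma]_2\le C$. The function $\Phi(a,b)=ab(a^2+b^2)^{-1/2}$ is Lipschitz on the positive quadrant, and

$$\sigma=\Phi\big(\sqrt{\theta k},\sqrt{(1-\theta)k}\big),\qquad \hat\sigma=w\,\Phi\big(\sqrt{N_1},\sqrt{N_2}\big).$$

By N8, $[\Phi(\sqrt{N_1},\sqrt{N_2})-\sigma]_2\le C$. Omitting the factor $w$ has no effect if $N\le1$. Otherwise it changes $\hat\sigma$ by at most

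$$N^{1/2}|w^2-1|\le2+2N^{-1/2}|Y|.$$

This proves (i). For (ii), apply Lemma E given $N$, and use N8. ∎

We now construct the Gaussian process.

**N9.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate 1, independent of the sample. Let $\pi_k$ be the number of them in $(0,k]$. The pairs $(\Gamma_i,X_i)$ form a Poisson process with intensity $dt\,d\mu$.

For a dyadic interval $T=(m\tau,(m+1)\tau]$, where $m\ge0$ and $\tau=2,4,8,\dots$, let $e_T$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. We call $e_T(\Gamma_i)$ the sign of the $i$th point, and put

$$Y_T(g)=\sum_ie_T(\Gamma_i)g(X_i).$$

**N10.** Let $E_0=\{f\le1\}$ and $E_l=\{2^{l-1}<f\le2^l\}$ for $l\ge1$. Discard those of $\mu$-measure zero. Apply Theorem 1 separately to each remaining $E=E_l$.

For $P\in\mathcal P_j$, intersect the children of $P$ with $E$, and list the intersections of positive $\mu$-measure as $P_1,\dots,P_m$. For $s<m$, the *node* $(P,s)$ is the set $P_s\cup\dots\cup P_m$, divided into two parts, $P_s$ and the rest. Its Haar function is

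$$\psi_{P,s}=1_{P_s}-\theta1_{P_s\cup\dots\cup P_m},\qquad\theta=\mu(P_s)/\mu(P_s\cup\dots\cup P_m).$$

We add $1_E$ as a root preceding all nodes. By Theorem 1(i), these functions, taken over all $l$, form a complete orthogonal system in $L^2(\mu)$.

For each $T$ and each $\psi$ in this system, apply Lemma 5 to the points with time in $T$ and position in the node, using a new uniform variable each time. For a root use part (ii). We obtain standard normal variables $Z_{T,\psi}$ and centered errors

$$\xi_{T,\psi}=Y_T(\psi)-\tau^{1/2}\|\psi\|_{L^2(\mu)}Z_{T,\psi}.$$

**LEMMA 6.** *The variables $Z_{T,\psi}$ are independent.*

**PROOF.** Different sets $E_l$ use disjoint parts of the Poisson process. So consider a finite family belonging to one set $E$. Choose a shortest interval $T$ in the family. Among the functions paired with $T$, choose one, $\psi$, that has no descendant paired with $T$.

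Condition on the following:

- the other auxiliary uniform variables;
- the points outside $T\times E$;
- the spatial positions of the points in $T\times E$, and the signs of those lying outside the node of $\psi$;
- the sum of the signs inside that node, unless $\psi$ is the root.

Any other interval of the family is disjoint from $T$ or contains $T$ in one of its halves. Any other node paired with $T$ is disjoint from the chosen node or contains it in one of its parts. Hence the conditioning determines all the other variables of the family.

The signs inside the chosen node remain uniformly distributed, subject to their sum when that sum is given. By Lemma 5, $Z_{T,\psi}$ is conditionally standard normal. Remove it from the family and use induction. ∎

Identify $\ell^2$ with the square integrable functions on $(0,\infty)$ that are constant on each $(k-1,k]$. The $e_T$ form a complete orthogonal system in this space. By Lemma 6, the formula

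$$W(e_T\otimes\psi)=\tau^{1/2}\|\psi\|_{L^2(\mu)}Z_{T,\psi}$$

defines an isonormal process on $\ell^2\otimes L^2(\mu)$. Put

$$G_T(g)=W(e_T\otimes g),\qquad W_k(A)=W(1_{(0,k]}\otimes1_A),\qquad K(A;k)=W_k(A)-\mu(A)W_k(I^2).$$

Then $K$ has the law of a K.M. By Lemma 4 and Dudley's entropy criterion, we may choose each process $A\mapsto W(1_{(k-1,k]}\otimes1_{A\cap E_l})$ continuous for $\lambda(A\triangle A')$. The versions of $G_T$, $W_k$ and $K$ on $\mathcal Q$ are obtained from these by summation. Uniform convergence of the sum over $l$ is checked in the proof of (1).

**N11.** In the next two lemmas, fix $T$ and $E=E_l$. Write $Y(g)=Y_T(g1_E)$ and $G(g)=G_T(g1_E)$, and put

$$h=\lambda(E),\qquad u=\tau2^l,\qquad r=u^{1/2}h^{1/4}.$$

Both $Y(g)$ and $G(g)$ have variance $v(g)=\tau\int_Eg^2d\mu\le u\int_Eg^2d\lambda$. For $|g|\le1$ and $y>0$, the Gaussian tail bound and Bernstein's inequality show that each of

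$$|G(g)|\le C\sqrt{v(g)y},\qquad |Y(g)|\le C\big(\sqrt{v(g)y}+y\big)\tag{6}$$

fails with probability at most $2e^{-y}$.

**LEMMA 7.** *Let $x\ge1$ and $0<\varepsilon\le1$. Each of the following holds with probability at least $1-Ce^{-x}$:*

$$\sup_{\mathcal Q}|G(A)-G(A_\varepsilon)|\le C(u\varepsilon)^{1/2}(\varepsilon^{-1/4}+x),\tag{7}$$

$$\sup_{\mathcal Q}|G(A)|\le C\big(r+(uh)^{1/2}x\big).\tag{8}$$

*If $u\varepsilon^{3/2}\ge1$, then (7) holds also for $Y$.*

**PROOF.** Let $\varepsilon_i=4^{-i}\varepsilon$, $H_i=\varepsilon_i^{-1/2}$ and $t_i=(u\varepsilon_i)^{1/2}(H_i^{1/2}+x)$. Then $\sum t_i\le Ct_0$.

There are at most $e^{CH_i}$ differences $g=1_{A_{\varepsilon_{i+1}}}-1_{A_{\varepsilon_i}}$, and each has $v(g)\le Cu\varepsilon_i$. By (6), they all satisfy $|G(g)|\le Ct_i$, except with probability $2e^{-H_i-x}$. Summing over $i$ gives (7). For (8), take $\varepsilon=h$ and apply (6) on $\mathcal N_h$, using $v(A)\le uh$.

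For $Y$, let $m$ be the last index with $u\varepsilon_m\ge H_m$. For $i\le m$ we have $H_i+x\le t_i$, so the same argument applies up to level $m$. The remainder $|Y(A)-Y(A_{\varepsilon_m})|$ is at most the number of points of $T\times E$ whose position is within $\varepsilon_m$ of $\partial A_{\varepsilon_m}$. This count is Poisson with mean at most $Cu\varepsilon_m\le 8CH_m$. There are at most $e^{CH_m}$ such counts. Except with probability $e^{-x}$, all of them are at most $C(H_m+x)\le Ct_m$. ∎

**LEMMA 8.** *With the notation of N11,*

$$\Big\|\Big(\sup_{\mathcal Q}|Y-G|-C\min\{r,(ur)^{1/4}\}\Big)_+\Big\|_{12}\le C(r^{1/2}+r^{1/12}).$$

**PROOF.** Suppose first that $r^3\le u$. Then the minimum is $r$, and $uh=r^4/u\le r$. The Gaussian part is bounded by (8). The variable $\sup|Y|$ is at most the number of points in $T\times E$, so it is stochastically dominated by a Poisson variable $N$ of mean $r$. Since $\mathbf E(N-r)^{12}\le C(r^6+r)$, the lemma follows in this case.

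Now let $r^3>u$, so that $1<r\le u$. Put $\varepsilon=r/u$ and $H=\varepsilon^{-1/2}$, and choose $J$ with $r\le2^J<2r$. Then

$$1\le H\le r,\qquad u\varepsilon^{3/2}\ge1,\qquad (rH)^{1/2}=(ur)^{1/4}.$$

It suffices to show that for $x\ge1$, with probability at least $1-Ce^{-x}$,

$$\sup_{\mathcal Q}|Y-G|\le Cr^{1/2}(H^{1/2}+x).\tag{9}$$

By Lemma 7 we need only consider $A\in\mathcal N_\varepsilon$, a family of at most $e^{CH}$ sets. In $L^2(\mu|_E)$ write

$$1_A=\mu(A\mid E)1_E+\sum_{j<J}\sum_s\sum_{P\in\mathcal P_j}a_{P,s}(A)\psi_{P,s}+g_A,$$

where $g_A$ is $1_A$ minus its conditional expectation given $\mathcal P_J$. The coefficient $a_{P,s}(A)$ is the difference of the conditional probabilities of $A$ in the two parts of the node. It lies in $[-1,1]$ and vanishes unless $A$ splits $P$. By Theorem 1(ii),

$$\tau\mu(P\cap E)\le Cr^24^{-j}\le C4^{J-j}\qquad(P\in\mathcal P_j).\tag{10}$$

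*The remainder.* The function $g_A$ is bounded by 1 and vanishes outside the at most $C2^J$ cells of $\mathcal P_J$ split by $A$. So $v(g_A)\le Cr$ by (10). Applying (6) with $y=CH+x$ bounds $|Y(g_A)|+|G(g_A)|$ by the right side of (9), simultaneously on $\mathcal N_\varepsilon$.

*The root.* By Lemma 5(ii) and (10), its error is at most $C(1+J)x\le Cr^{1/2}x$, except with probability $2e^{-x}$.

*The nodes.* Fix $j<J$ and $s$, and put $m=1+J-j$ and $y=x+m$. We must bound

$$\Sigma_{j,s}(A)=\sum_{P\in\mathcal P_j}a_{P,s}(A)\,\xi_{T,\psi_{P,s}}.$$

The nodes in this sum are disjoint, so their errors are independent. The errors are centered, and their $[\cdot]_1$-norms are at most $Cm$ by Lemma 5 and (10). For each $A$, at most $C2^j$ coefficients are nonzero.

If $2^j\ge H$, Bernstein's inequality and a union bound over $\mathcal N_\varepsilon$ give, except with probability $2e^{-y}$,

$$\max_A|\Sigma_{j,s}(A)|\le Cm\big(\sqrt{2^j(H+y)}+H+y\big).$$

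If $2^j<H$, we use the chains of Theorem 1(iii) instead. For any one chain, the sum $\Sigma$ of the absolute errors satisfies $\mathbf E\exp(\Sigma/(Cm))\le\exp(C2^j)$. There are at most $\exp(C2^j)$ chains. Hence, except with probability $e^{-y}$,

$$\max_A|\Sigma_{j,s}(A)|\le Cm(2^j+y).$$

In both cases the bound is at most $Cm^22^{j/2}(H^{1/2}+x)$. The index $s$ takes at most $C$ values, and

$$\sum_{j<J}(1+J-j)^22^{j/2}\le Cr^{1/2}.$$

The exceptional probabilities add up to at most $Ce^{-x}$. This proves (9). ∎

**PROOF OF (1).** By $(H_p)$, $\lambda(E_l)\le C2^{-lp}$. The quantities of N11 for $E_l$ therefore satisfy

$$r_l\le C\tau^{1/2}2^{-l(p-2)/4},\qquad (u_lr_l)^{1/4}\le C\tau^{3/8}2^{l(6-p)/16}.\tag{11}$$

By (8) and Gaussian scaling,

$$\mathbf E\sup_{A\in\mathcal Q}|W(1_{(0,k]}\otimes1_{A\cap E_l})|\le Ck^{1/2}2^{-l(p-2)/4}.$$

Since $p>2$, the sums over $l$ defining our versions converge uniformly a.s., and $\mathbf E\sup_{\mathcal Q}|W_k|\le Ck^{1/2}$.

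We claim that

$$\sum_l\min\{r_l,(u_lr_l)^{1/4}\}\le Cb_p(\tau).$$

For $p>6$, sum the second bound in (11). For $p\le6$, use the second bound while $2^l\le\tau^{2/(3p-2)}$, and the first bound afterwards. At the crossover both are of order $\tau^{p/(3p-2)}$. The two sums are geometric, except that for $p=6$ the first has $O(\log\tau)$ equal terms. This proves the claim.

Also $\sum_l(r_l^{1/2}+r_l^{1/12})\le C\tau^{1/4}$. So Lemma 8 gives

$$\sup_{\mathcal Q}|Y_T-G_T|\le Cb_p(\tau)+R_T,\qquad R_T\ge0,\quad\|R_T\|_{12}\le C\tau^{1/4}.\tag{12}$$

Put $D_k(A)=\sum_{i\le\pi_k}1_A(X_i)-k\mu(A)-W_k(A)$. For $k\le2^m$, the Haar expansion of $1_{(0,k]}$ yields

$$D_k=k2^{-m}D_{2^m}+\sum_{T\subset(0,2^m]}c_T(k)(Y_T-G_T),\qquad c_T(k)=\tau^{-1}\int_0^ke_T.$$

Here $|c_T(k)|\le\min(1,k/\tau)$, and $c_T(k)=0$ unless $k$ is interior to $T$. By (5) and the bound on $W_k$, we have $\mathbf E\sup|D_{2^m}|\le C2^{m/2}$. The first term therefore tends to zero uniformly a.s. as $m\to\infty$.

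For a given $\tau$, one interval at most contributes for each $k$, and at most $\lceil n/\tau\rceil$ intervals contribute for all $k\le n$. The maximum of their $R_T$ has norm at most $C\lceil n/\tau\rceil^{1/12}\tau^{1/4}$. Summing over dyadic $\tau$,

$$\sum_\tau\min(1,n/\tau)\,b_p(\tau)\le Cb_p(n),\qquad \sum_\tau\min(1,n/\tau)\lceil n/\tau\rceil^{1/12}\tau^{1/4}\le Cn^{1/4}.$$

Thus (12) implies

$$\Big\|\Big(\max_{k\le n}\sup_{\mathcal Q}|D_k|-Cb_p(n)\Big)_+\Big\|_{12}\le Cn^{1/4}.\tag{13}$$

Finally, $I^2\in\mathcal Q$ and

$$S_k(A)-K(A;k)=D_k(A)-\mu(A)D_k(I^2)+S_k(A)-S_{\pi_k}(A).$$

As $\pi_k$ is independent of the sample, (5) gives

$$\mathbf E\max_{k\le n}\sup_{\mathcal Q}|S_k-S_{\pi_k}|^{12}\le C\sum_{k\le n}\mathbf E|\pi_k-k|^6\le Cn^4.$$

Together with (13), this proves (1). ∎

**PROOF OF (2).** Since $b_p(n)\ge cn^{3/8}$, (1) gives $\mathbf P\{\Delta_n>(C+1)b_p(n)\}\le C'n^{-1/2}$. Apply the Borel–Cantelli lemma along $n=2^m$. Then use the monotonicity of $\Delta_n$ and the bound $b_p(2n)\le Cb_p(n)$. ∎

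## 5. Proof of Theorem 3

Put $\nu_n=nF_n$ and, in this section, $D_n=\nu_n-n\mu-n^{1/2}B_n$. On an enlarged space take standard normal variables $\zeta_n$ independent of everything else. Then $W_n=B_n+\zeta_n\mu$ has the law of a white noise with control measure $\mu$. All processes are extended linearly to finite combinations of indicators.

**N12.** Let $z_0$ be an interior point of $I^2$. Take a disc $A_0$ in the interior of $I^2$, with radius at most $1/80$ and highest point $z_0$. Near $z_0$ use coordinates $(x,y)$, where $x$ is the horizontal displacement from $z_0$ and $y$ is the height above the upper arc of the disc. These coordinates preserve area.

Fix a sufficiently small $s_0>0$. If $g\in C^2$ is supported in $[-s_0,s_0]$ and $|g''|\le1$, adding $g$ to the upper arc produces a set $A_g\in\mathcal Q_0$. Indeed, the arc has second derivative at most $-80$, so it stays concave. The usual parametrization of the circle has derivatives bounded by $4\pi^2/80<1/2$, and the perturbation adds less than $1/2$. We have

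$$1_{A_g}-1_{A_0}=1\{y\le g(x)\}-1\{y\le0\}.$$

A *box* is a set $R=[x_1-s,x_1+s]\times[-s^2,s^2]$ whose base lies in $[-s_0,s_0]$. We identify it with $[-1,1]^2$ by the map $(x,y)\mapsto(x_1+sx,s^2y)$, which preserves the bound on $g''$. Let $\mu_R$ be the law $\mu(\cdot\mid R)$ in these new coordinates.

**N13.** Fix a smooth $\kappa$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Fix $\gamma\in(0,\frac18)$ so small that $(a+bx)\kappa(x)$ has second derivative bounded by 1 whenever $|a|,|b|\le\gamma$. Write Av for the average over such $(a,b)$. The *core* of a box is $R_0=[-\frac12,\frac12]\times[-\frac\gamma4,\frac\gamma4]$.

Let $\beta(t)=t^3(1-t)^3$ on $[0,1]$ and $\beta=0$ elsewhere, so that $|\beta''|\le1$. For an integer $q\ge1$ and $0\le i<q$ put

$$\beta_i(x)=q^{-2}\beta\big(q(x+\tfrac12)-i\big),$$

$$\psi_{abi}=1\{0<y-a-bx\le\beta_i(x)\}-1\{-\beta_i(x)<y-a-bx\le0\},$$

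$$\|D\|_{R,q}=\operatorname{Av}\sum_i|D(\psi_{abi})|.$$

For fixed $(a,b)$, a sum of $\psi_{abi}$ over any set of indices equals $1_{A_{g+\tilde\beta}}-2\cdot1_{A_g}+1_{A_{g-\tilde\beta}}$. Here $g=(a+bx)\kappa$ and $\tilde\beta$ is the corresponding sum of the $\beta_i$. The same construction can be made simultaneously in finitely many boxes with disjoint bases. Treating positive and negative terms separately and using Fubini's theorem, we get for such boxes and any integers $q_R$

$$\sum_R\|D_n\|_{R,q_R}\le8\Delta_n^*\quad\text{a.s.}\tag{14}$$

**LEMMA 9.** *Suppose that $\mu_R(R_0)>0$, and let $W$ be a white noise with control measure $\mu_R$. There are $c_1,c_2>0$ and $q_0$, depending only on $\mu_R$, such that for $q\ge q_0$ and every nonrandom finite signed measure $\nu$,*

$$\mathbf P\{\|W-\nu\|_{R,q}\le c_1q^{-1/2}\}\le\exp(-c_2q^4).$$

**PROOF.** Let $f_1$ be the minimum of 1 and the density of $\mu_R$. In law, $W$ is the sum of a white noise $W'$ with control measure $f_1d\lambda$ and an independent white noise. Condition on the latter. It then suffices to treat

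$$\Theta=\operatorname{Av}\sum_i|W'(\psi_{abi})-t_{abi}|$$

for an arbitrary nonrandom integrable array $t$.

A symmetric variable $\xi$ satisfies $\mathbf E|\xi-t|\ge\mathbf E|\xi|$. Also $\int\psi_{abi}^2f_1\le q^{-3}$. Hence, for large $q$,

$$\mathbf E\Theta\ge cq^{3/2}\operatorname{Av}\sum_i\int\psi_{abi}^2f_1\,d\lambda\ge\frac c\gamma\,q^{3/2}\int_{R_0}\sum_i\beta_i(x)f_1\,d\lambda.$$

By periodic averaging, $q^2$ times the last integral tends to $\int\beta\cdot\int_{R_0}f_1>0$. Thus $\mathbf E\Theta\ge2c_1q^{-1/2}$ for large $q$.

Let $e\in L^2(\mathbb R^2)$, and let $\hat e(x,\omega)$ be its Fourier transform in $y$. Plancherel's formula, first in $a$ and then in $b$, gives

$$\iint_{\mathbb R^2}|\langle\psi_{abi},e\rangle|^2\,da\,db=\iint\frac{4(1-\cos\omega\beta_i(x))^2}{|\omega|^3}\,|\hat e(x,\omega)|^2\,dx\,d\omega.$$

The fraction is at most $C\beta_i(x)^3$, and $\sum_i\beta_i^3\le q^{-6}$. By the Cauchy–Schwarz inequality,

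$$\operatorname{Av}\sum_i|\langle\psi_{abi},e\rangle|\le Cq^{-5/2}\|e\|_{L^2}.$$

Since $f_1\le1$, it follows that $\Theta$ is $Cq^{-5/2}$-Lipschitz for the Cameron–Martin norm of $W'$. Gaussian concentration bounds the probability that $\Theta\le\mathbf E\Theta-c_1q^{-1/2}$ by $\exp(-c_2q^4)$. ∎

**LEMMA 10.** *Let $R$ be a box with $m=\mu(R)>0$ and $\mu_R(R_0)>0$. There are integers $q_n$, and a constant $c>0$ depending only on $\mu_R$, such that*

$$\liminf n^{-3/8}\|D_n\|_{R,q_n}\ge cm^{3/8}\quad\text{a.s.}$$

**PROOF.** Let $N=\lceil2nm\rceil$ and $q=q_n=\lceil(k_2N)^{1/4}\rceil$. Cut $[-1,1]^2$ into $(k_1q^2)^2$ equal squares. The large integers $k_1,k_2$ will depend only on $\mu_R$. Put

$$\hat\nu_n=\sum_P\nu_n(P)\,\mu(\cdot\mid P),$$

where $P$ runs over the squares of positive measure.

We first show that $\hat\nu_n$ is close to $\nu_n$. Let $\bar\psi$ be the conditional expectation of $\psi$ given the squares. Then $(\nu_n-\hat\nu_n)(\psi)=\sum_{k\le n}(\psi-\bar\psi)(X_k)$ is a sum of independent centered variables.

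A square meets the supports of boundedly many $\beta_i$. For each of these, $\psi_{abi}$ is constant on the square unless the square meets the graph of $a+bx$ or of $a+bx\pm\beta_i$. That happens for a proportion at most $C/(k_1q^2)$ of the values of $a$. Hence, $\mu$-almost everywhere,

$$\operatorname{Av}\sum_i|\psi_{abi}-\bar\psi_{abi}|\le\frac{C}{k_1q^2}\,1_R.\tag{15}$$

Since $|\psi-\bar\psi|\le2$, the Cauchy–Schwarz inequality gives

$$\mathbf E\|\nu_n-\hat\nu_n\|_{R,q}\le C\big(nm/(k_1q)\big)^{1/2}\le\tfrac14c_1(nm/q)^{1/2}$$

once $k_1$ is large. By (15), changing one observation changes this seminorm by at most $Cq^{-2}$. The bounded differences inequality now shows that

$$\|\nu_n-\hat\nu_n\|_{R,q}\le\tfrac12c_1(nm/q)^{1/2}\tag{16}$$

except with probability $\exp(-cmq^3)$, which is summable in $n$.

Next, a.s. $\nu_n(R)\le N$ for all large $n$. On this event the number of possible values of $\hat\nu_n$ is at most

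$$\binom{N+k_1^2q^4}{N}\le\big(e(1+16k_1^2k_2)\big)^N\le\exp(c_2q^4/2),$$

once $k_2$ is large. Apply Lemma 9 to $m^{-1/2}W_n$ and to each possible value of $(nm)^{-1/2}(\hat\nu_n-n\mu)$. A union bound is valid whatever the coupling. With the Borel–Cantelli lemma it gives, a.s. for large $n$,

$$\|\hat\nu_n-n\mu-n^{1/2}W_n\|_{R,q}>c_1(nm/q)^{1/2}.\tag{17}$$

Finally, $\|\mu\|_{R,q}\le Cq^{-2}$. Replacing $W_n$ by $B_n$ therefore changes the left side of (17) by at most $Cn^{1/2}q^{-2}|\zeta_n|=O(\log n)$ a.s. Combine (16) and (17), and use $q\sim(2k_2nm)^{1/4}$. ∎

**PROOF OF (i).** Choose $z_0$ in the support of $\mu$ and in the interior of $I^2$. The core of a box centered at $z_0$ has positive measure. Apply Lemma 10 and (14). ∎

**PROOF OF (ii).** Let $f$ be proportional to $|y|^{-1/p}$ on one box and zero elsewhere. Then $(H_p)$ holds. Take $q=\lceil n^{p/(3p-2)}\rceil$. The disjoint sets $U_i=\{0<y\le\beta_i(x)\}$ have the same measure $cq^{-(3p-2)/p}$. So $n\mu(U_i)$ stays between two positive constants.

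The $q$ events

$$\{n\mu(U_i)+n^{1/2}W_n(U_i)\le-1\}$$

are independent, and their probabilities are bounded below. Hence a.s. at least $c'q$ of them occur for all large $n$. Since $\nu_n(U_i)\ge0$ and $n^{1/2}|\zeta_n|\mu(U_i)\to0$ a.s., each such event eventually forces $D_n(U_i)\ge1/2$.

Let $g$ be the sum of the corresponding $\beta_i$. Then $2\Delta_n^*\ge D_n(A_g)-D_n(A_0)\ge c'q/2$. ∎

**PROOF OF (iii).** For $l\ge l_0$ take $N_l=\lfloor2^{3l}l^{-8/5}\rfloor$ boxes of half-width $s_l=2^{-3l}l^{8/15}$. The series $\sum N_ls_l\le\sum l^{-16/15}$ converges. So for large $l_0$ all the bases can be placed disjointly in $[-s_0,s_0]$.

Let $f=c_02^l$ on the boxes of generation $l$ and $f=0$ elsewhere, where $c_0$ is the normalizing constant. Generation $l$ has total area $4N_ls_l^3\le4\cdot2^{-6l}$, so $(H_6)$ holds.

Every $\mu_R$ is the uniform law, so the constant in Lemma 10 is the same for all boxes. A box of generation $l$ has mass $4c_02^{-8l}l^{8/5}$. By Lemma 10 and (14), for every $l_1$,

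$$\liminf n^{-3/8}\Delta_n^*\ge c\sum_{l=l_0}^{l_1}N_l\,2^{-3l}l^{3/5}\ge c'\sum_{l=l_0}^{l_1}\frac1l\quad\text{a.s.}$$

Letting $l_1\to\infty$ completes the proof. ∎

## REFERENCES

[1] ABDELKADER, A. and MOUNT, D. M. (2018). Economical Delone sets for approximating convex bodies. *Proc. 16th Scandinavian Symposium and Workshops on Algorithm Theory.*

[2] ARYA, S., DA FONSECA, G. D. and MOUNT, D. M. (2012). Polytope approximation and the Mahler volume. *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms.*

[3] BECK, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70** 289–306.

[4] BERTHET, P. and MASON, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* **51** 155–172.

[5] BRENIER, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

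[6] BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

[7] CATTANEO, M. D. and YU, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[8] CHAZELLE, B. and WELZL, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** 467–489.

[9] CHRIST, M. (1990). A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.* **60/61** 601–628.

[10] EWALD, G., LARMAN, D. G. and ROGERS, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

[11] HUANG, L., LIN, J., WANG, T. and PANG, L. (2026). The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842.

[12] KOLTCHINSKII, V. I. (1994). Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.* **7** 73–118.

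[13] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[14] MASSART, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. *Ann. Probab.* **17** 266–291.

[15] RÉVÉSZ, P. (1976). On strong approximation of the multidimensional empirical process. *Ann. Probab.* **4** 729–743.

[16] RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

[17] SAKHANENKO, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). *Trudy Inst. Mat. (Novosibirsk)* **3** 4–49.

[18] TUSNÁDY, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* **8** 53–55.

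[19] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[20] VATUTIN, V. A. and MIKHAILOV, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* **27** 734–743.
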